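# Hidden Decision Potential: Exact Limits on Approximating the Decision Boundary of a Random Language Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The decision potential of a language model is the squared log-likelihood gap between its two most likely outputs. Liang et al. (2025) introduced it to locate decision boundaries, and estimate it from $K$ sampled outputs ($K$-DPS). We determine how well *any* algorithm can estimate it for long outputs, when the next-token distributions are independent draws from an arbitrary density. At output length $N$, every estimate based on $e^{o(\sqrt N)}$ adaptive queries is asymptotically independent of the truth. With $e^{x\sigma\sqrt N}$ queries, where $\sigma$ is an explicit constant, the problem reduces to observing a Poisson process with each point kept with probability $q$. Here $q$ is the probability that a Brownian excursion stays below $x$. This gives the limiting optimal risk for every bounded continuous loss, and beam search attains it. For example, once near-duplicate outputs are filtered, the best estimator explains exactly a fraction $q/(2-q)$ of the limiting variance of the gap. $K$-DPS itself stays independent of the truth until $K=e^{(\gamma+o(1))N}$, for an explicit $\gamma>0$.

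## 1 Introduction

A prompt lies on the decision boundary of a language model when two outputs tie for the highest probability. Liang et al. (2025) describe this boundary as the zero set of a *decision potential surface* (DPS), whose height is the squared margin between the two best outputs. Their estimator, $K$-DPS, uses the two best of $K$ samples instead.

Their guarantees are useful when the best outputs are likely to be sampled. They note that this can fail for long generations, and suggest token-level or short-window potentials in that case. However, sampling is only one way to query a model. Moreover, an estimator has to report just one number, and it might infer that number without finding either sequence. We therefore ask: **how much can any algorithm learn about the decision potential from a given number of queries?**

We answer this for random language models, in which each prefix has an independent next-token distribution. Nothing is planted in these models, and the common law of the distributions can be any density. Our contributions are the following.

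- **An exact lower bound.** We find the limiting optimal risk over all adaptive algorithms, at every budget and for every bounded continuous loss (Theorem 4.2). Nothing can be learned with $e^{o(\sqrt N)}$ queries.
- **Formulas for the trade-off.** We derive the best probability of recovering the potential (Corollary 4.3). We also derive a universal formula for the explained variance of the filtered margin (Corollary 4.4).
- **A sharp threshold for $K$-DPS.** It passes from uninformative to exact at $K=e^{(\gamma+o(1))N}$. With temperature, nucleus or top-$k$ sampling it still needs exponentially many samples (Theorem 4.5).

## 2 Related Work

Worst-case obstacles for autoregressive models are studied by Botta et al. (2025), who prove query lower bounds for constrained generation, and by Pachet and Roy (2026), who consider the complexity of exact decoding. Search in trees with random costs goes back to Karp and Pearl (1983), Aldous (1992) and Pemantle (2009).

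The closest result we know is due to Ho and Maillard (2022, Theorem 1.9). They show that approximately sampling a low-temperature Gibbs measure of a branching random walk takes at least $e^{z\sqrt N}$ steps with probability $1-\delta$, for some unspecified $z=z(\delta)>0$. We use their observation that the best paths fall behind by order $\sqrt N$ along the way. Their bound concerns algorithms that must produce a good leaf. Ours also covers algorithms that only estimate a statistic of the best leaves, and it is matched at every value of the constant in the exponent.

We also build on the theory of extremes of branching random walks. Aïdékon (2013) found the law of the minimum, and Madaule (2017) and Mallein (2018) found the Poisson cluster structure near it. Chen (2015) proved that the optimal path scales to a Brownian excursion. Chen, Madaule and Mallein (2019) describe the picture of one independent excursion per cluster, and prove it for Gibbs averages. Proposition A.2 is a point-process form of that picture, proved with methods of Aïdékon (2013) and Bramson, Ding and Zeitouni (2016). The main new step is Proposition A.5, which shows that the clusters an algorithm cannot reach remain Poisson given its output.

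## 3 Decision Potential of Random Language Models

### 3.1 The Model

Fix a prompt and a finite vocabulary $\mathcal V$ of size $V\ge2$. Let $p$ be a random probability vector on $\mathcal V$. Our only assumption on its law is that **$p$ has a density on the simplex**. Dirichlet vectors and the softmax of independent Gaussian logits are examples.

**Definition 3.1 (Random Language Model).** Give each finite string $u$ an independent copy $p_u$ of $p$, and set $P(u)=\prod_{t\le|u|}p_{u_{<t}}(u_t)$. The outputs, also called *leaves*, are the strings of length $N$.

The law of $p$ is fixed while $N\to\infty$. Let $\psi(t)=\log\mathbb E\sum_a p(a)^t$. Appendix A.1 shows that there is a unique $\theta>1$ with $\theta\psi'(\theta)=\psi(\theta)$. Define positive constants
$$\sigma=\theta\sqrt{\psi''(\theta)},\qquad \gamma=-\psi(\theta)/\theta .$$
For $V=2$ and uniform $p$, these are $\theta\approx3.311$, $\sigma\approx0.768$ and $\gamma\approx0.232$.

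### 3.2 Potentials and Estimators

Let $y_1,y_2$ be the two most likely outputs. The *margin* and the *decision potential* are
$$\Delta_N=\log P(y_1)-\log P(y_2),\qquad \Phi_N=\Delta_N^2 .$$
Liang et al. also allow near-duplicates of $y_1$ to be filtered out. We use the following filter. A *family* is the set of all outputs with a given prefix of length $\lfloor N/2\rfloor$. The *filtered margin* $\Delta_N^\circ$ compares $y_1$ with the best output outside its family.

**Definition 3.2 ($Q$-Query Estimator).** A $Q$-query estimator chooses at most $Q$ strings $u$ of length less than $N$, receives each vector $p_u$ exactly, and outputs a number $O\in[0,\infty]$. It may be adaptive and randomized, know the law of $p$, and use unlimited computation.

Sampling or scoring one output takes $N$ queries, so $K$-DPS has $Q=KN$. We call two sequences of random variables *asymptotically independent* if every subsequential limit of their joint law is a product law.

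## 4 Limits of Approximating the Decision Potential

### 4.1 The Optimal Estimator

The maximum of a standard Brownian excursion has the continuous distribution function (Chung 1976; Kennedy 1976)
$$F(x)=\sum_{j\in\mathbb Z}(1-4j^2x^2)e^{-2j^2x^2}\quad(0<x<\infty),\qquad F(0)=0,\quad F(\infty)=1 .$$
Throughout this subsection the budget $Q=Q_N\ge1$ satisfies
$$\frac{\log Q}{\sigma\sqrt N}\to x\in[0,\infty],\qquad\text{and we put } q=F(x).$$

**Definition 4.1 (Thinned Poisson Experiment).** Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$. Give its points independent marks $D_j$ with law $\mu$. Reveal each marked point independently with probability $q$, and let $\mathcal O_q$ be the set of revealed marked points, without their indices. The targets are
$$G^\circ=\log(\Gamma_2/\Gamma_1),\qquad G=\min\{D_1,G^\circ\}.$$

**Theorem 4.2 (Exact Risk).** There is an atomless law $\mu$ on $(0,\infty)$, depending only on the law of $p$, for which the following hold.

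1. $(\theta\Delta_N,\theta\Delta_N^\circ)$ converges in law to $(G,G^\circ)$.
2. For every bounded continuous loss $\ell:[0,\infty]\times[0,\infty)\to\mathbb R$,
$$\lim_{N\to\infty}\ \inf_{Q\text{-query}}\mathbb E\,\ell(O,\Delta_N)=\mathbb E\min_{z\in[0,\infty]}\mathbb E\big[\ell(z,G/\theta)\mid\mathcal O_q\big].\tag{1}$$
The same holds for $\Delta_N^\circ$ and $G^\circ$. For $x>0$, beam search of width $\lfloor Q/N\rfloor$ with suitable post-processing attains the limit.
3. If $x=0$, the output of every $Q$-query estimator is asymptotically independent of $(\Delta_N,\Delta_N^\circ)$.

Let $\alpha=\mathbb Ee^{-D_1}\in(0,1)$. This is the limiting probability that $y_1$ and $y_2$ belong to the same family.

**Corollary 4.3 (Recovery Probability).** With suprema over $Q$-query estimators,
$$\lim_{N}\,\sup\Pr(O=\Phi_N)=\lim_{\varepsilon\downarrow0}\,\limsup_N\,\sup\Pr(|O-\Phi_N|\le\varepsilon)=\alpha q+(1-\alpha)q^2 .$$
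For the filtered potential $(\Delta_N^\circ)^2$, both limits equal $q^2$. For $x>0$, plain beam search attains these values without knowing the law of $p$.

**Corollary 4.4 (Explained Variance).** Writing $\wedge$ for the minimum,
$$\lim_{T\to\infty}\lim_{N\to\infty}\ \inf_{Q\text{-query}}\mathbb E\big(O\wedge T-\Delta_N^\circ\wedge T\big)^2=\frac1{\theta^2}\Big(1-\frac q{2-q}\Big).$$

The limit law of $\Delta_N^\circ$ has variance $\theta^{-2}$, so the best estimator explains a fraction $q/(2-q)$ of it. Clipping at $T$ lets us avoid moment assumptions on $\log p$.

| $x$ | 0.75 | 1 | 1.25 | 1.5 | 2 |
|---|---|---|---|---|---|
| Revealed fraction $q$ | 0.009 | 0.178 | 0.538 | 0.822 | 0.990 |
| Recovery probability $q^2$ | 0.000 | 0.032 | 0.290 | 0.676 | 0.980 |
| Explained variance $q/(2-q)$ | 0.005 | 0.098 | 0.368 | 0.698 | 0.980 |

*Table 1: Optimal limiting performance for the filtered margin with $e^{x\sigma\sqrt N}$ queries. The values are the same for every density and vocabulary.*

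Appendices A.4–A.6 contain the proofs. The idea is as follows. The prefixes of each leading family fall behind the best prefixes and later catch up, tracing a Brownian excursion. A budget $Q$ is enough to follow a deficit of about $(\log Q)/\theta$ nats. Families with a smaller maximal deficit are found. The others can be removed from the model without the estimator noticing, and the part of the model it can see reveals only their overall intensity.

### 4.2 $K$-DPS and Its Variants

A *$K$-sample estimator* draws $K$ independent outputs, sees every next-token distribution along them, and returns any function of this information with values in $[0,\infty]$. $K$-DPS is the one that returns the squared gap between the two best distinct samples.

**Theorem 4.5 (Sampling Threshold).** Fix $\varepsilon>0$.

1. If $K\le e^{(\gamma-\varepsilon)N}$, every $K$-sample estimator is asymptotically independent of $\Phi_N$.
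2. If $K\ge e^{(\gamma+\varepsilon)N}$, then $K$-DPS equals $\Phi_N$ with probability tending to one.
3. Let $\gamma'=\psi(\theta)-\log\mathbb E\max_a p(a)^\theta$, which is positive. Suppose tokens are drawn from any transformation of the current vector $p_u$, such as temperature, nucleus or top-$k$ sampling. Then part 1 holds with $\gamma'$ in place of $\gamma$.

The proof is in Appendix A.7.

## 5 Implications

**Error bounds.** The $K^{-1/2}$ bounds stated by Liang et al. carry an additional term for missing the best output. No change of algorithm can remove the need for such a term. A guarantee of the form $\mathrm{poly}(N)\,Q^{-c}$ would give vanishing error at a polynomial budget, which Corollary 4.3 rules out.

**Token-level and windowed potentials.** Exhaustively searching polynomially many windows of $o(\sqrt N)$ tokens costs $e^{o(\sqrt N)}$ queries. Any statistic of these windows is therefore asymptotically independent of $\Phi_N$. In particular, it predicts membership in an $\varepsilon$-well $\{\Phi_N<\varepsilon\}$ no better than a constant answer.

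**Confident models.** The density of $p$ may be supported on any nonempty open subset of the simplex. For instance, all logits may be bounded and every top token may have probability above $0.99$. Such conditions on individual steps cannot yield an efficient estimator. A guarantee for trained models needs further assumptions, such as dependence between prefixes or substantial probability on the best outputs.

## 6 Conclusion

For random language models, the decision potential becomes learnable on the budget scale $e^{\Theta(\sqrt N)}$, and the height of a Brownian excursion gives the exact trade-off. Beam search is optimal on this scale, while independent sampling needs $e^{\Theta(N)}$ outputs. These results are asymptotic and limit general guarantees. They do not assert that a particular trained model behaves this way.

## A Proofs

### A.1 Preliminaries

**The constant $\theta$.** The function $\psi$ is smooth and strictly convex on $(0,\infty)$. Hence $J(t)=t\psi'(t)-\psi(t)$ is strictly increasing, and $J(1)=\psi'(1)<0$. Consider the law of $p(a)$ for a uniformly random token $a$, and its tilt by $p(a)^t$. The relative entropy of the tilted law is $J(t)+\log V$. As $t\to\infty$, the tilt concentrates at the top of the support, which is not an atom. So $J(t)\to\infty$, and $J$ has a unique zero $\theta>1$.

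**Scores.** Put
$$S(u)=-\theta\log P(u)+|u|\psi(\theta),\qquad M_n=\min_{|u|=n}S(u),\qquad m=\tfrac32\log N,\qquad b=\theta\gamma .$$
Among strings of equal length, a smaller score means a larger probability. The scores form a branching random walk whose steps $X_a$ satisfy
$$X_a\ge-b,\qquad \mathbb E\sum_ae^{-X_a}=1,\qquad \mathbb E\sum_aX_ae^{-X_a}=0,\qquad \mathbb E\sum_aX_a^2e^{-X_a}=\sigma^2 .$$
The score difference of two distinct leaves has an atomless law, because the term from their fork is atomless and independent of the rest. In particular, there are almost surely no ties.

Let $\mathcal F_k$ be generated by the $p_u$ with $|u|<k$. "With high probability" means with probability tending to one as $N\to\infty$.

We use four known facts. Their hypotheses hold because the steps are non-lattice, and $\sum_ae^{-X_a}$ and $\sum_a(X_a)_+e^{-X_a}$ are bounded.

**(F1) Many-to-one formula** (Chen, Madaule and Mallein 2019, Lemma 2.2). There is a centered random walk $W$ with step variance $\sigma^2$ such that, for $f\ge0$,
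$$\mathbb E\sum_{|u|=n}f\big((S(u_{\le t}))_{t\le n}\big)=\mathbb E\big[e^{W_n}f((W_t)_{t\le n})\big].$$
Subscripts on $\mathbb E$ and $\Pr$ give the starting point of $W$.

**(F2) Martingales and the minimum** (Biggins and Kyprianou 2004; Aïdékon 2013). The sums $\sum_{|u|=k}e^{-S(u)}$ form a mean-one martingale tending to zero. Hence $M_k\to\infty$ almost surely, and $\Pr(\inf_uS(u)<-L)\le e^{-L}$. Also $Z_k=\sum_{|u|=k}S(u)e^{-S(u)}$ converges almost surely to some $Z\in(0,\infty)$. Finally, $\Pr(M_N\ge m+s)\to\mathbb E\exp(-c_*Ze^s)$ for a constant $c_*\in(0,\infty)$.

**(F3) Ballot bound** (Chen, Madaule and Mallein 2019, equation (2.3)). For $u,v,w\ge0$ and $n\ge1$,
$$\Pr\nolimits_u\Big(\min_{j\le n}W_j\ge0,\ \min_{3n/4\le j\le n}W_j\ge v,\ W_n\le v+w\Big)\le C(1+u)(1+w)^2n^{-3/2}.$$

**(F4) Excursion limit.** There are a function $R$ with $R(u)/u\to1$ as $u\to\infty$, and a Radon measure $\kappa$ on $[0,\infty)$, with the following property. Fix $u\ge0$ and $f\in C_c[0,\infty)$. Let $0\le v_n=o(\sqrt n)$ and $h_n/(\sigma\sqrt n)\to x\in[0,\infty]$, allowing $h_n=\infty$. Then
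$$n^{3/2}\,\mathbb E_u\Big[f(W_n-v_n);\ \min_{j\le n}W_j\ge0,\ \min_{\lfloor n/2\rfloor\le j\le n}W_j\ge v_n,\ \max_{j\le n}W_j\le h_n\Big]\to F(x)R(u)\int f\,d\kappa .$$

This form follows from the Markov property at time $\lfloor n/2\rfloor$. The first half stays nonnegative with probability asymptotic to a constant times $R(u)n^{-1/2}$. Conditioned on this, it scales to a Brownian meander (Bolthausen 1976; Afanasyev et al. 2005). For the second half, Lemma 2.4 of Chen, Madaule and Mallein (2019) states that
$$n\,\mathbb E_{\xi\sigma\sqrt n}\Big[\chi\Big(\frac{W_{\lfloor n\cdot\rfloor}}{\sigma\sqrt n}\Big);\ \min_{j\le n}W_j\ge v_n,\ W_n\le v_n+w\Big]\to\xi e^{-\xi^2/2}\,\mathbb E\chi(\rho_\xi)\,\kappa_0([0,w])$$
uniformly in $\xi\ge0$. Here $\chi$ is bounded and continuous, $\rho_\xi$ is a three-dimensional Bessel bridge from $\xi$ to $0$, and $\kappa_0$ is a fixed absolutely continuous measure. By their Lemma 2.3, a meander weighted by $\xi e^{-\xi^2/2}$ at its endpoint $\xi$ and continued by $\rho_\xi$ is a Brownian excursion, up to normalization. Continuity of $F$ allows the constraint on the maximum.

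We also use an elementary bound for finitely many $\pi_v\in[0,1]$ with sum $\Lambda$. By telescoping,
$$0\le e^{-\Lambda}-\prod_v(1-\pi_v)\le\sum_v\tfrac12\pi_v^2e^{1-\Lambda}\le\max_v\pi_v .\tag{2}$$

**Cuts.** We divide the tree in one of two ways.

- The *height cut* has a level $h\ge3\log N$ with $h/(\sigma\sqrt N)\to x$. It consists of the strings of length at most $N$ whose score exceeds $h$ while all their proper prefixes have score at most $h$. We set $q=F(x)$.
- The *depth cut* consists of all strings of length $\lfloor\lambda N\rfloor$, for a fixed $\lambda\in(0,1)$. We set $q=0$.

Write $\mathcal C$ for the cut. A string is *hidden* if it has a prefix in $\mathcal C$, possibly itself, and *visible* otherwise. Let $\mathcal G$ be generated by the visible strings $u$ of length less than $N$ and their vectors $p_u$. It determines $\mathcal C$ and the scores on $\mathcal C$. Given $\mathcal G$, the subtrees rooted in $\mathcal C$ are independent random models.

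### A.2 The Most Likely Outputs

Fix $B\ge0$, and call a leaf *low* if its score is at most $m+B$. Call a string *$L$-regular* if all its prefixes have score at least $-L$, and those of length at least $\lfloor N/2\rfloor$ have score at least $m-L$.

The next estimates are of a standard kind (Addario-Berry and Reed 2009; Aïdékon 2013). We prove the versions we need.

**Lemma A.1.**

1. $\lim_{L\to\infty}\limsup_N\Pr(\text{some low leaf is not }L\text{-regular})=0$.
2. Fix $k\ge1$ and let $N$ be large. The expected number of pairs of $L$-regular low leaves whose longest common prefix has length in $[k,N-k)$ is at most $C_{B,L}k^{-1/2}$.
3. The expected number of $L$-regular strings of length $N-k$ and score at most $m+B+kb$ is at most $C_{B,L,k}$ for large $N$.

*Proof.* **Part 1.** Fix $L_0\ge1$ and let $L\ge L_0$. At a cost $e^{-L_0}$ in probability, we consider only paths that stay above $-L_0$. Constants here depend on $B$ and $L_0$.

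Take an irregular low leaf. Its smallest prefix score over lengths $\lfloor N/2\rfloor,\dots,N$ is attained at some length $t$. That score lies in $[m-j-1,m-j)$ for an integer $j$ with $L-1<j<m+L_0$. In particular, $e^{j/2}=O(N^{3/4})$.

By (F3), the walk $W$ obeys these constraints up to time $t$ with probability at most $CN^{-3/2}$ if $t\ge2N/3$. For smaller $t$, taking $v=0$ gives $CN^{-3/2}\log^2N$. If $t<N$, the walk then stays above $W_t$ and ends below $m+B$ with probability at most $Cj^2(N-t)^{-3/2}$. We apply (F1) in three ranges.

- For $t>N-e^{j/2}$, count prefixes of length $t$. Each $t$ contributes at most $Ce^{m-j}N^{-3/2}=Ce^{-j}$, for a total of $Ce^{-j/2}$.
- For $2N/3\le t\le N-e^{j/2}$, count leaves. The total is at most $Cj^2\sum_t(N-t)^{-3/2}\le Cj^2e^{-j/4}$.
- For $t<2N/3$, count leaves. The total over both $t$ and $j$ is $O(N^{-1/2}\log^5N)$.

Sum over $j>L-1$. Then let $N$, $L$ and $L_0$ tend to infinity, in that order.

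**Part 2.** Let $e_t(s)$ be the expected number of regular low leaves below a regular string of length $t$ and score $s$. By (F1) and (F3), with constants depending on $B$ and $L$,
$$e_t(s)\le C(1+s+L)e^{-s}\le Ce^{-3s/4}\qquad(t\le N/2),$$
$$e_t(s)\le C(1+s-m+L)e^{m-s}(N-t)^{-3/2}\le C(N-t)^{-3/2}\qquad(N/2<t<N).$$
Consider pairs that first differ at token $t\in[k+1,N-k]$. Their expected number is at most $\mathbb E\sum e_t(S(u))e_t(S(u'))$, summed over distinct regular siblings $u,u'$ of length $t$.

For $t>N/2$, bounding the second factor gives at most $CV(N-t)^{-3/2}e_0(0)$. For $t\le N/2$, each sibling's score is at least its parent's score minus $b$. Then (F1) and (F3) give the bound
$$C\,\mathbb E\big[e^{-W_{t-1}/2};\ \min_{j<t}W_j\ge-L\big]\le Ct^{-3/2}.$$
Summing over $t$ proves the claim.

**Part 3.** By (F1) and (F3), the expectation is at most $e^{m+B+kb}\,C_{B,L,k}N^{-3/2}$. ∎

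Let $\mathcal S_k$ be the event that any two low leaves share either fewer than $k$ or at least $N-k$ initial tokens. Parts 1 and 2 give
$$\lim_{k\to\infty}\liminf_N\Pr(\mathcal S_k)=1.\tag{3}$$

For each family, record a point $(s,d,i)$. Here $s$ is its best score minus $m$, $d$ is the difference between its two best scores, and $i$ indicates whether its best leaf is visible. These points form a process $\Pi_N$ on $\mathbb X=\mathbb R\times[0,\infty]\times\{0,1\}$.

A *test function* is a continuous $g:\mathbb X\to[0,1]$ that, for some $A$, vanishes when $|s|\ge A$ and is constant in $d$ for $d\ge A$. Write $\Pi_N[g]=\prod_{z\in\Pi_N}(1-g(z))$. With $B=2A$, this depends only on the low leaves, their scores and their visibility.

**Proposition A.2.** There are $c>0$ and an atomless law $\mu$ on $(0,\infty)$, depending only on the law of $p$, with the following property. For either cut, put $\nu=ce^s\,ds\otimes\mu\otimes\mathrm{Bernoulli}(q)$. For every test function $g$ and every bounded measurable function $U$ of the infinite tree,
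$$\mathbb E\big[U\,\Pi_N[g]\big]\to\mathbb E\big[Ue^{-Z\nu(g)}\big].\tag{4}$$

*Proof.* We treat the height cut. The depth cut follows by setting every $i$ to zero.

**Step 1: Truncation.** Fix $L$ and $k$. Define a process $\Pi'$ with one point for each string $u$ of length $N-k$ whose best leaf is $L$-regular. Compute its $s$ and $d$ from the leaves below $u$, and let $i$ indicate whether $u$ is visible.

The last $k$ prefixes of a low leaf have score at most $m+B+kb$, which is below $h$ for large $N$. Hence $\Pi'[g]=\Pi_N[g]$ whenever $\mathcal S_k$ holds and all low leaves are regular.

**Step 2: First moment.** In an independent tree of depth $k$, let $\hat M$ be the best leaf score and $\hat D$ the gap to the second best. Let $\hat Y\le0$ be the smallest score on the path to the best leaf. For $t\ge0$ and $i\in\{0,1\}$, put
$$f_i(t)=e^{t-L}\,\mathbb E\big[g(t-L+\hat M,\hat D,i);\ t+\hat Y\ge0\big].$$
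These functions have compact support since $\hat M\ge-kb$. They are continuous since $\hat Y$ has no negative atom.

For $|v|=k$, let $\lambda_v$ be the conditional mean, given $\mathcal F_k$, of the sum of $g$ over the points of $\Pi'$ below $v$. It vanishes unless $v$ is regular. Almost surely, $v$ is visible for all large $N$. For regular visible $v$, (F1) with $n=N-2k$ gives
$$\lambda_v=e^{-S(v)}N^{3/2}\,\mathbb E_{S(v)+L}\Big[f_I(W_n-m);\ \min_{j\le n}W_j\ge0,\ \min_{\lfloor n/2\rfloor\le j\le n}W_j\ge m\Big],$$
where $I=\mathbf 1\{\max_{j\le n}W_j\le h+L\}$. By (F4), $\sum_v\lambda_v\to Z_{L,k}\,\nu_{L,k}(g)$ almost surely, where
$$Z_{L,k}=\sum_{|v|=k,\ v\text{ regular}}R(S(v)+L)e^{-S(v)},\qquad \nu_{L,k}(g)=\int\big(qf_1+(1-q)f_0\big)\,d\kappa .$$
By (F2), $Z_{L,k}\to Z$ as $k\to\infty$ on the event $\{\inf S\ge-L\}$.

**Step 3: Poisson approximation.** The subtrees at depth $k$ are independent given $\mathcal F_k$. So $\mathbb E[\Pi'[g]\mid\mathcal F_k]=\prod_v(1-\pi_v)$, where $1-\pi_v$ is the conditional mean of the product over points below $v$. Bonferroni's inequality and Lemma A.1(2) give
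$$\pi_v\le\lambda_v,\qquad \mathbb E\sum_v(\lambda_v-\pi_v)\le C_{B,L}k^{-1/2}.$$
Moreover $\mathbb E\max_v\pi_v\le\Pr(M_k+M'_{N-k}\le m+A)$, where $M'$ comes from an independent tree. By (F2), this tends to zero as $N\to\infty$ and then $k\to\infty$.

Now apply (2) and approximate $U$ by $\mathbb E[U\mid\mathcal F_k]$. We may replace $Z_{L,k}$ by $Z$, because $\sup_{t\ge0}|e^{-tz'}-e^{-tz}|\to0$ as $z'\to z>0$. This gives
$$\lim_{L\to\infty}\limsup_{k\to\infty}\limsup_{N\to\infty}\Big|\mathbb E\big[U\Pi_N[g]\big]-\mathbb E\big[Ue^{-Z\nu_{L,k}(g)}\big]\Big|=0.\tag{5}$$

**Step 4: The intensity.** Take $U=1$ in (5). The first term does not depend on $(L,k)$ and the second does not depend on $N$, so $\mathbb E\,\Pi_N[g]$ converges. Its limit is at least $\lim\Pr(M_N\ge m+A)>0$. It therefore equals $\mathbb Ee^{-Z\nu(g)}$ for a unique $\nu(g)\in[0,\infty)$. It follows that $\lim_L\limsup_k|\nu_{L,k}(g)-\nu(g)|=0$, and (5) yields (4).

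Each $\nu_{L,k}$ is the product of $\mathrm{Bernoulli}(q)$ with a measure that does not depend on $h$. Linear combinations of test functions approximate every function in $C_c(\mathbb X)$ uniformly, within a common compact support. Hence $\nu$ extends to a Radon measure of the same product form.

For $g^\tau(s,d,i)=g(s+\tau,d,i)$, the definition of $f_i$ gives $\nu_{L,k}(g^\tau)=e^{-\tau}\nu_{L-\tau,k}(g)$. Thus $e^{-s}\nu$ is invariant under translations in $s$. So $\nu$ has the stated form, with $\mu$ a law on $[0,\infty]$. Tightness of $M_N-m$ forces $c>0$.

Equation (4) is convergence of Laplace functionals. It shows that $(Z,\Pi_N)$ converges in law to $(Z,\Pi)$ in the vague topology, where $\Pi$ is Poisson with intensity $Z\nu$ given $Z$.

**Step 5: No atoms.** Fix $d_0<\infty$, $\varepsilon<1$ and $B=d_0+2$. Suppose $\Pi_N$ has a point with $|s|<1$ and $|d-d_0|<\varepsilon$. On the event in Step 1, some string counted in Lemma A.1(3) then has two leaves below it whose score difference is within $\varepsilon$ of $d_0$.

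Given $\mathcal F_{N-k}$, each string has this property with a probability that does not depend on $N$ and tends to zero with $\varepsilon$. Let $N\to\infty$, $\varepsilon\to0$, $k\to\infty$ and $L\to\infty$, in that order. The portmanteau theorem gives $\mu(\{d_0\})=0$. The same argument with $B=1$ and the condition $d>1/\varepsilon$ gives $\mu(\{\infty\})=0$. ∎

Order the points of $\Pi_N$ by their first coordinate. Then
$$\theta\Delta_N^\circ=s_2-s_1,\qquad\theta\Delta_N=\min\{d_1,s_2-s_1\}.\tag{6}$$
Since $s_1$ is tight, the first two points converge jointly with $(Z,\Pi_N)$. In the limit, the substitution $\Gamma_j=cZe^{s_j}$ turns $\Pi$ into the experiment of Definition 4.1, independent of $Z$. The revealed points are those with $i=1$. We write $\Pi^1$ and $\Pi^0$ for the parts of $\Pi$ with $i=1$ and $i=0$.

### A.3 What an Estimator Can Learn

Let $\mathcal E$ list the leaves of score at most $2\log N$, with their scores. A run of an estimator *enters* $v$ if it queries a string with prefix $v$.

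**Lemma A.3 (Shadow Run).** For either cut and any estimator with output $O$, one can run the same estimator on a modified model with the same visible part so that the following hold. Its output $\tilde O$ is conditionally independent of $\mathcal E$ given $\mathcal G$, and
$$\Pr(O\ne\tilde O\mid\mathcal G)\le N^2\sum_{v\in\mathcal C}e^{-S(v)}\Pr(\text{the shadow run enters }v\mid\mathcal G).\tag{7}$$

*Proof.* Condition on $\mathcal G$. Call $v\in\mathcal C$ *good* if its subtree contains a leaf of $\mathcal E$. The sum of $e^{-S(y)}$ over the leaves $y$ of that subtree has mean $e^{-S(v)}$. By Markov's inequality, $v$ is good with probability at most $N^2e^{-S(v)}$.

Replace each good subtree by an independent one conditioned not to be good. If that event has probability zero, use an unconditioned copy. The resulting subtree at $v$ has the same law whether or not $v$ was good. Hence the modified model is independent of the set of good strings and their original subtrees. These determine $\mathcal E$.

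Run the estimator on the modified model with the same random seed. If this run enters no good string, every answer it receives is also correct for the original model, so $O=\tilde O$. The set of entered strings is independent of the set of good strings, and a union bound gives (7). ∎

It remains to rule out that $\mathcal G$ itself predicts the hidden leaves. We first record two observations, valid for either cut.

For fixed $k$, all strings of length at most $k$ are visible with high probability. Using $Z_k$ on that event, with $k\to\infty$ slowly, gives $\mathcal G$-measurable variables $\hat Z_N$ that converge to $Z$ in probability.

Next, for fixed $k$ and large $N$, every cut string above a low leaf has length at most $N-k$. For the height cut this holds because $h-kb>m+B$. Together with (3) and the previous observation, this shows that with high probability:

> $(\ast)$ The low leaves of each family are all visible or all below one cut string. Low leaves below the same cut string belong to one family.

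Define $\hat\Pi_N$ like $\Pi_N$, but from the visible leaves alone. Omit families with no visible leaf, and put $d=\infty$ for families with only one. This process is $\mathcal G$-measurable. By $(\ast)$, it agrees with the $i=1$ part of $\Pi_N$ on any given test function, with high probability.

**Lemma A.4.** If a test function $g$ vanishes on $\{i=1\}$, then $\mathbb E[\Pi_N[g]\mid\mathcal G]\to e^{-Z\nu(g)}$ in $L^1$.

*Proof.* For $v\in\mathcal C$, let $g_v=g(s,d,0)$, with $s$ and $d$ computed from the leaves below $v$. Put $d=\infty$ if $v$ is itself a leaf. On $(\ast)$ we have $\Pi_N[tg]=\prod_v(1-tg_v)$ for $t\in[0,1]$.

The $g_v$ are independent given $\mathcal G$, and $\max_v\mathbb E[g_v\mid\mathcal G]\to0$ in probability. Indeed, for the height cut this maximum is at most $e^{m+A-h}$. For the depth cut at $n=\lfloor\lambda N\rfloor$, its mean is at most $\Pr(M_n+M'_{N-n}\le m+A)$, which tends to zero by (F2).

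Put $\Lambda_N=\sum_v\mathbb E[g_v\mid\mathcal G]$. By (2),
$$\mathbb E[\Pi_N[tg]\mid\mathcal G]-e^{-t\Lambda_N}\to0\quad\text{in }L^1 .\tag{8}$$
Let $U_N=e^{-\Lambda_N/2}$ and $U=e^{-Z\nu(g)/2}$. Equations (8) and (4) with $t=1$ give $\mathbb EU_N^2\to\mathbb EU^2$. The variable $U$ is an $L^1$ limit of bounded $\mathcal G$-measurable variables, so $t=1/2$ gives
$$\mathbb E[UU_N]=\mathbb E\big[U\,\Pi_N[g/2]\big]+o(1)\to\mathbb EU^2 .$$
Hence $\mathbb E(U_N-U)^2\to0$. Now apply (8) with $t=1$. ∎

**Proposition A.5.** Suppose a sequence of estimators satisfies $\Pr(O_N\ne\tilde O_N)\to0$. Let $(O,Z,\Pi)$ be any subsequential limit in law of $(O_N,Z,\Pi_N)$. In the coordinates $\Gamma=cZe^s$, the unrevealed marked points are independent of $(O,\mathcal O_q)$.

*Proof.* Let $g_0$ and $g_1$ be test functions supported on $\{i=0\}$ and $\{i=1\}$ respectively. Let $\phi$ be bounded and continuous, and put $Y_N=\phi(\tilde O_N,\hat Z_N)\,\hat\Pi_N[g_1]$.

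For large $N$, $\Pi_N[g_0]$ is determined by $\mathcal G$ and $\mathcal E$. Lemmas A.3 and A.4 therefore give
$$\mathbb E\big[Y_N\Pi_N[g_0]\big]=\mathbb E\big[Y_N\,\mathbb E[\Pi_N[g_0]\mid\mathcal G]\big]=\mathbb E\big[Y_Ne^{-Z\nu(g_0)}\big]+o(1).$$
Passing to the limit,
$$\mathbb E\big[\phi(O,Z)\,\Pi[g_1]\,\Pi[g_0]\big]=\mathbb E\big[\phi(O,Z)\,\Pi[g_1]\,e^{-Z\nu(g_0)}\big].$$
So, given $(O,Z,\Pi^1)$, the process $\Pi^0$ is Poisson with intensity $Z\nu$ restricted to $\{i=0\}$. In the new coordinates it has rate $1-q$ and marks with law $\mu$. This law does not depend on the conditioning. ∎

### A.4 Proof of Theorem 4.2

Part 1 follows from Proposition A.2 and (6).

**Step 1: Lower bound.** Use the height cut with $h=\log Q+3\log N$. A run enters at most $Q$ cut strings, so (7) is at most $N^2Qe^{-h}=1/N$. Proposition A.5 thus applies to every sequence of $Q$-query estimators. Subsequential limits exist because $[0,\infty]$ is compact.

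In any such limit, $G$ is a function of the revealed and unrevealed points. Its conditional law given $(O,\mathcal O_q)$ is therefore its conditional law given $\mathcal O_q$. Hence $\mathbb E\,\ell(O,G/\theta)$ is at least the right side of (1).

If $x=0$, no point is revealed, and $O$ is independent of $(G,G^\circ)$. This proves part 3.

**Step 2: Beam search finds the visible tree.** For $x=0$, a constant output attains (1). For $x>0$, put $w=\lfloor Q/N\rfloor$ and use the height cut with $h=\log w-2\log N$. This cut has the same $q$.

At each length, beam search keeps the $w$ most likely extensions of the strings it kept before. It makes at most $Nw\le Q$ queries.

By (F1), the expected number of strings of a given length with score at most $h$ is at most $e^h=w/N^2$. So with probability at least $1-1/N$, no length up to $N$ has more than $w$ such strings. On that event, induction on the length shows that the beam keeps every visible string. It can then compute $\hat Z_N$ and $\hat\Pi_N$.

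**Step 3: Post-processing.** The smallest minimizer in (1) is a measurable function of $(Z,\Pi^1)$. By the theorems of Lusin and Tietze, it agrees with a continuous $[0,\infty]$-valued function $\varphi$ outside an event of arbitrarily small probability. Output $\varphi(\hat Z_N,\hat\Pi_N)$.

Since $(\hat Z_N,\hat\Pi_N,\Delta_N)$ converges in law to $(Z,\Pi^1,G/\theta)$, the limiting risk is arbitrarily close to (1). A diagonal choice of $\varphi$ attains it. All three steps apply unchanged to $\Delta_N^\circ$. ∎

### A.5 Proof of Corollary 4.3

The ratio $\Gamma_1/\Gamma_2$ is uniform, so $G^\circ$ is a standard exponential variable and $\Pr(D_1<G^\circ)=\alpha$.

Let $\mathcal W$ be the event that the points realizing $G$ are revealed. These are the first point if $D_1<G^\circ$, and the first two points otherwise. Then $\Pr(\mathcal W)=\alpha q+(1-\alpha)q^2$.

**Step 1: Attainment.** We may assume $x>0$. When the beam contains the visible tree and $y_1,y_2$ are visible, its two best leaves give $\Phi_N$ exactly. By (6) and $(\ast)$, this event has probability tending to $\Pr(\mathcal W)$.

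**Step 2: Converse.** Apply (1) to the estimator $\sqrt O$ and the loss $\ell(z,d)=-\min\{1,(2-|z^2-d^2|/\varepsilon)_+\}$. This gives
$$\limsup_N\,\sup\Pr(|O-\Phi_N|\le\varepsilon)\le\Pr(\mathcal W)+\mathbb E\sup_z\Pr\big(|z^2-G^2/\theta^2|\le2\varepsilon,\ \mathcal W^c\mid\mathcal O_q\big).$$
On $\mathcal W^c$, the value $G$ is either the mark of an unrevealed point or the absolute log-ratio of an unrevealed point and another point. There are countably many such variables, and each has an atomless law given $\mathcal O_q$.

So the conditional law of $G^2$, restricted to $\mathcal W^c$, is a finite atomless measure. Its distribution function is uniformly continuous. By dominated convergence, the last term tends to zero with $\varepsilon$.

For the filtered potential, repeat the argument with $\mathcal W$ the event that the first two points are revealed. ∎

### A.6 Proof of Corollary 4.4

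By (1), the inner limit is $\mathbb E\operatorname{Var}\big((G^\circ/\theta)\wedge T\mid\mathcal O_q\big)$. As $T\to\infty$, it tends to $\theta^{-2}\,\mathbb E\operatorname{Var}(G^\circ\mid\mathcal O_q)$.

Resample the unrevealed points, and let $G'$ be the resulting value of $G^\circ$. Since $\mathbb E(G^\circ)^2=2$,
$$\mathbb E\operatorname{Var}(G^\circ\mid\mathcal O_q)=2-\mathbb E[G^\circ G'].$$
Let $n(t)$ and $n'(t)$ count the points of the two processes in $(0,t]$. Then $G^\circ=\int_0^\infty\mathbf 1\{n(t)=1\}\,dt/t$, and likewise for $G'$.

Put $r=1-q$ and take $s<t$. Splitting on whether the point counted by $n(s)$ is revealed,
$$\Pr\big(n(s)=1,\ n'(t)=1\big)=\big(qs+rs(t-qs)\big)e^{-t-rs}.$$
By symmetry and the substitution $s=ut$,
$$\mathbb E[G^\circ G']=2\int_0^1\!\!\int_0^\infty\big(q+rt(1-qu)\big)e^{-t(1+ru)}\,dt\,du=2\int_0^1\frac{du}{(1+ru)^2}=\frac2{2-q}.$$
Finally, $2-2/(2-q)=1-q/(2-q)$. ∎

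### A.7 Proof of Theorem 4.5

**Part 1.** Use the depth cut at $n=\lfloor\lambda N\rfloor$, with $\lambda\gamma>\gamma-\varepsilon$. The first $n$ tokens of a sample are drawn using only visible vectors. So, given $\mathcal G$, the shadow run enters $v\in\mathcal C$ with probability at most
$$KP(v)=Ke^{-\gamma n-S(v)/\theta}.$$
On the event $M_n\ge0$, this is at most $Ke^{-\gamma n}$. By (7) and (F2),
$$\Pr(O\ne\tilde O)\le\Pr(M_n<0)+KN^2e^{-\gamma n}\to0 .$$
Proposition A.5 with $q=0$ gives asymptotic independence.

**Part 2.** By Proposition A.2, $S(y_2)\le2\log N$ with high probability. Since $\theta>1$, both $y_1$ and $y_2$ then have probability at least $N^{-2}e^{-\gamma N}$. The samples miss one of them with probability at most $2\exp(-e^{\varepsilon N}/N^2)$. This is the candidate-discovery argument of Liang et al.

**Part 3.** We have $e^{-\gamma'}=\mathbb E\max_ae^{-X_a}<\mathbb E\sum_ae^{-X_a}=1$, so $\gamma'>0$. Let $\tilde P(v)$ be the probability that the transformed sampler generates the prefix $v$. The vectors along a path are independent, so
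$$\mathbb E\sum_{|v|=n}\tilde P(v)e^{-S(v)}\le\big(\mathbb E\max_ae^{-X_a}\big)^n=e^{-\gamma'n}.$$
Use the depth cut with $\lambda\gamma'>\gamma'-\varepsilon$. Then (7) gives $\Pr(O\ne\tilde O)\le KN^2e^{-\gamma'n}\to0$, and Proposition A.5 applies again. ∎
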